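# A Two-Chord Proof of the Lee–Shah Error Bound for Crowd-sourcing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lee and Shah infer the answers to binary tasks by denoising $L\times L$ blocks of worker responses and taking the signs of the row sums. Their main theorem bounds the error probability of a task with gap $\delta_i$ and small bias by $2\exp(-W\delta_i^2/8L)$, where $W$ is the number of workers. Its proof rests on Hoeffding's inequality.

We prove the theorem from first principles in a few lines, for the same algorithm, with the same exponent and without the factor 2. The proof bounds $(1-\lambda)^x$ by its chords over $[-1,0]$ and $[0,1]$, after which the exponent appears through one cancellation. It needs no concentration inequality, centering, Taylor expansion or optimization. The same lines give Lee and Shah's guarantee that all $T$ answers are recovered from $O(\ln(T)^{3/2})$ responses per task, with no input from graphon estimation.

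**KEYWORDS:** Crowdsourcing, Graphon estimation, Majority vote, Elementary tail bounds

## 1 INTRODUCTION

### 1.1 Background

A crowd-sourcing system puts each question to several unreliable workers and must then decide on one answer. In the model of Dawid and Skene [4], reliability belongs to the worker. Lee and Shah [9] allow it to vary with the task as well. Their algorithm passes blocks of responses to a matrix estimation subroutine and adds up the results.

Their analysis is built on one statement, [9, Theorem 5.1]: if the subroutine has small bias on a task, then the error probability of that task is exponentially small in the number of worker batches. The proof enlarges the error event to a two-sided deviation, separates bias from fluctuation, and hands the fluctuation to Hoeffding's inequality [7]. The exponential estimate itself lies inside that citation.

### 1.2 Contributions

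We give a direct proof of this theorem. Only the sign of a sum matters, so we split each summand at zero and never center it. Beyond Markov's inequality and independence, we use two facts: a convex function lies below its chords, and $1+y\le e^y$. The complete argument is the first two proofs in Section 6.

The rest of the paper checks that nothing is lost. We recover the general loss bounds [9, Corollaries 5.2 and 5.3, Theorems 5.5 and 5.9], and we replace the bias term of the last one by its square. We also meet each response budget of [9] with the identity as the subroutine. The algorithm is then majority vote, whose rate is already known [10, 12]. Our contribution there is only that it needs no separate argument.

### 1.3 Organization

Section 2 fixes the model, Section 3 compares our proof with earlier ones, and Section 4 recalls the algorithm. The results are stated in Section 5 and proved in Section 6. Section 7 comments on their scope.

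### 1.4 Notation

We write $[n]=\{1,\dots,n\}$ and use $\mathbb I$ for indicators. The negative part of $x$ is $x^-=\max(-x,0)$, so that $2x^-=|x|-x$.

## 2 SETUP

### 2.1 Model and Problem Statement

There are $T$ tasks with unknown answers $a_i\in\{-1,1\}$, and there are $W$ workers. Worker $j$ receives task $i$ with probability $p\in(0,1]$, denoted $p_{obs}$ in [9], and then answers correctly with probability $F_{ij}$. The responses are independent, with

$$
M_{ij}=\begin{cases}a_i&\text{with probability } pF_{ij},\\ -a_i&\text{with probability } p(1-F_{ij}),\\ 0&\text{with probability } 1-p.\end{cases}
$$

Let $G=\mathbb E[M]$. The matrix $F\in[0,1]^{T\times W}$ is fixed and arbitrary. If it is generated from random latent features, we condition on them throughout.

### 2.2 Performance Metric

The expected number of responses per task is $pW$. For weights $\theta(i)\ge0$, the loss of an estimate $\hat a$ is

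$$
\mathcal L_\theta=\frac1T\sum_{i\in[T]}\theta(i)\,\mathbb I(\hat a_i\ne a_i).
$$

We write $\mathcal L_1$ when all weights equal one.

### 2.3 Operating Assumption

As in [9], we consider tasks on which the average worker beats a coin toss. That is, the *gap*

$$
\delta_i=\frac1W\sum_{j\in[W]}(2F_{ij}-1)=\frac{a_i}{pW}\sum_{j\in[W]}G_{ij}\tag{1}
$$

lies in $(0,1]$. A statement about one task requires this only for that task.

## 3 RELATED WORKS

We know of no proof of [9, Theorem 5.1] other than the original. A self-contained version of it must prove Hoeffding's inequality for independent, bounded summands that need not be identically distributed. Hoeffding [7] gives two routes, and both bound an exponential by a single chord over the whole range.

The first route centers the summands, bounds the logarithm of the moment generating function by a second-order Taylor estimate, and optimizes a parameter. The second equalizes the means by the arithmetic–geometric mean inequality, optimizes to reach a relative entropy, and bounds that entropy by a quadratic.

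The second route, specialized to the threshold zero, is the shortest earlier argument we know and the closest to ours. For $B$ summands in $[-1,1]$ with average mean $\lambda$, it uses the base $\sqrt{(1-\lambda)/(1+\lambda)}$ to reach $(1-\lambda^2)^{B/2}$, which is then weakened to $e^{-\lambda^2B/2}$. We keep its exponential moment method. With two chords and the base $1-\lambda$, the equalization, the optimization and the intermediate bound all disappear. The conclusion is also more general, because $B$ is replaced by the total expected absolute value of the summands.

Mulzer [11] surveys further proofs, formulated for Bernoulli summands. Kuszmaul [8] gives a combinatorial proof that loses a constant factor in the exponent.

Our ingredients are familiar. Treating positive and negative values by separate convexity bounds is standard in the analysis of multiplicative weights [2]. Applying $1+y\le e^y$ to each factor is standard for multiplicative Chernoff bounds [6]. Lemma 5.2 below is also a relative of the bound $e^{-(\sqrt u-\sqrt v)^2}$ on the probability that a Poisson variable of mean $u$ fails to exceed an independent one of mean $v<u$. That exponent is well known from community detection [1]. What we offer is the particular combination in Section 6.

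For majority vote under the Dawid–Skene model, Li and Yu [10] prove bounds of Hoeffding and Bernstein type, and Gao, Lu and Zhou [5] find the exact error exponent. In later work, the authors of [9] record the Chernoff bound for majority vote with general $F$, and observe that direct use of a graphon estimator is unlikely to improve on it [12].

## 4 ALGORITHM

The algorithm of [9] takes a batch size $L$ dividing $T$ and $W$, and a subroutine ESTIMATOR that maps $L\times L$ matrices to $L\times L$ matrices. Put $B=W/L$.

1. Divide the tasks into batches of size $L$, and the workers into batches $\mathcal W_1,\dots,\mathcal W_B$ of size $L$.
2. Run ESTIMATOR separately on each resulting block of $M$, with fresh randomness if it uses any. Assemble the outputs into a $T\times W$ matrix $\hat G$.
3. Return $\hat a_i=\operatorname{sign}\big(\sum_j\hat G_{ij}\big)$.

We count a tie as an error, so our bounds hold for every tie-breaking rule.

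**Remarks.** Call ESTIMATOR *normalized* if every row average of its output lies in $[-p,p]$, as the entries of $G$ do. Lee and Shah adopt this convention within the proof of their Theorem 5.1. It is automatic when $p=1$, since their subroutines have outputs in $[-1,1]$. We state it explicitly because the theorem is false without it (Section 7).

## 5 MAIN RESULTS

Define the relative bias of task $i$ and the set of bad tasks by

$$
\beta_i=\Big|\frac1{pW}\sum_{j\in[W]}\big(\mathbb E[\hat G_{ij}]-G_{ij}\big)\Big|,\qquad 
\mathcal T_0=\{i:\beta_i\ge\delta_i/2\}.
$$

This is the set $\mathcal T_0$ of [9]. The following is their main theorem, with the leading factor 2 removed.

**Theorem 5.1.** *For every normalized* ESTIMATOR *and every task $i\notin\mathcal T_0$ with $\delta_i>0$,*

$$
\mathbb P(\hat a_i\ne a_i)\le\exp\Big(-\frac{W\delta_i^2}{8L}\Big).
$$

It is an instance of the following bound on the sign of a sum.

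**Lemma 5.2.** *Let $X_1,\dots,X_B$ be independent random variables in $[-1,1]$, and let $0<\lambda<1$. If $\sum_b\mathbb E|X_b|\le s$ and $\sum_b\mathbb E X_b\ge\lambda s$, then*

$$
\mathbb P\Big(\sum_bX_b\le0\Big)\le e^{-\lambda^2s/2}.
$$

Summing over tasks gives the loss bounds. Let $\varepsilon_T=2\exp(-\tfrac12\ln(T)^{3/2})$ be the failure probability used in [9].

**Corollary 5.3.** *Let* ESTIMATOR *be normalized and all gaps positive. Then*

$$
\mathbb E[\mathcal L_\theta]\le\frac1T\sum_{i\in\mathcal T_0}\theta(i)+\frac1T\sum_{i\notin\mathcal T_0}\theta(i)\exp\Big(-\frac{W\delta_i^2}{8L}\Big).
$$

*If $\delta>0$ and $W\ge8L\delta^{-2}\ln(T)^{3/2}$, then with probability at least $1-\varepsilon_T$ every task $i\notin\mathcal T_0$ with $\delta_i\ge\delta$ is answered correctly.*

The first assertion implies [9, Corollary 5.2]. The second, with $\delta=\min_{i\notin\mathcal T_0}\delta_i$, implies [9, Corollary 5.3].

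### 5.1 Results when ESTIMATOR has an error guarantee

The two error guarantees below are those of [9, Properties 4.2 and 4.1], respectively.

**Theorem 5.4.** *Let* ESTIMATOR *be normalized and all gaps positive. Suppose that one of the following holds.*

*(a) For some $\xi>0$ and all $i,b$, we have $\mathbb E\big|\frac1L\sum_{j\in\mathcal W_b}(\hat G_{ij}-G_{ij})\big|\le p\xi$. In this case put $\delta=2\xi$ and $\alpha=\frac1T|\{i:\delta_i\le\delta\}|$.*

*(b) On each block the average of $\mathbb E(\hat G_{ij}-G_{ij})^2$ is at most $p^2\zeta$, and all gaps are at least $\delta>0$. In this case put $\alpha=\min(1,4\zeta/\delta^2)$.*

*Then*

$$
\mathbb E[\mathcal L_1]\le\alpha+\exp\Big(-\frac{W\delta^2}{8L}\Big).
$$

*If also $W\ge8L\delta^{-2}\ln(T)^{3/2}$, then $\mathcal L_1\le\alpha$ with probability at least $1-\varepsilon_T$.*

Case (a) implies [9, Theorem 5.5]. Case (b) implies [9, Theorem 5.9], because $\alpha\le2\sqrt\zeta/\delta$.

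### 5.2 Results when ESTIMATOR is the identity

The explicit budgets of [9] rely on the error analyses of neighborhood smoothing [13] and singular value thresholding [3]. Lemma 5.2 reaches smaller budgets without either, and it does not require the identity to be normalized.

**Theorem 5.5.** *Let* ESTIMATOR *return its input. For every $F$, every $p\in(0,1]$ and every task with $\delta_i>0$,*

$$
\mathbb P(\hat a_i\ne a_i)\le\exp(-pW\delta_i^2/2).
$$

*If $\delta>0$ and $pW\ge2\delta^{-2}\ln(T)^{3/2}$, then with probability at least $1-\varepsilon_T$ every task with $\delta_i\ge\delta$ is answered correctly.*

When all gaps are at least $\delta$, this gives the exact recovery announced in the abstract of [9], with no Lipschitz assumption. The coefficient of $\ln(T)^{3/2}$ here is $2\delta^{-2}$. In [9] it is $O(\delta^{-6-\epsilon})$ in Corollaries 5.6 and 5.7, $O(\alpha^{-6}\delta^{-8})$ in Corollary 5.10, and $O(r\alpha^{-4}\delta^{-6})$ in Corollary 5.11, where $\alpha$ is the target loss and $r$ is the rank. The budgets for expected loss are met too: if $pW\ge2\delta^{-2}\ln(2/\alpha)$, each task with gap at least $\delta$ has error probability at most $\alpha/2$.

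## 6 PROOFS

**Proof of Theorem 5.1.** For $b\in[B]$ let

$$
X_b=\frac{a_i}{pL}\sum_{j\in\mathcal W_b}\hat G_{ij}\in[-1,1].
$$

These variables are computed from disjoint blocks, so they are independent. An error occurs exactly when $\sum_bX_b\le0$. By (1) and $i\notin\mathcal T_0$,

$$
\sum_b\mathbb EX_b\ge B(\delta_i-\beta_i)\ge B\delta_i/2 .
$$

Apply Lemma 5.2 with $s=B=W/L$ and $\lambda=\delta_i/2$. ∎

**Proof of Lemma 5.2.** For $x\in[-1,1]$,

$$
(1-\lambda)^x\le1-\lambda x+\frac{\lambda^2}{1-\lambda}\,x^-.\tag{2}
$$

Indeed, the two sides agree at $-1$, $0$ and $1$, the left side is convex, and the right side is affine on $[-1,0]$ and on $[0,1]$.

Since $2x^-=|x|-x$, the hypotheses give $\sum_b\mathbb EX_b^-\le(1-\lambda)s/2$. By Markov's inequality and independence, followed by (2) and $1+y\le e^y$,

$$
\begin{aligned}
\mathbb P\Big(\sum_bX_b\le0\Big)
&\le\prod_b\mathbb E\big[(1-\lambda)^{X_b}\big]\\
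&\le\exp\Big(-\lambda\sum_b\mathbb EX_b+\frac{\lambda^2}{1-\lambda}\sum_b\mathbb EX_b^-\Big)
\le\exp\Big(-\lambda^2s+\frac{\lambda^2s}2\Big).\qquad∎
\end{aligned}
$$

This completes the proof of the main theorem. The remaining proofs concern its consequences.

**Proof of Corollary 5.3.** For the expectation, bound the error probability by 1 on $\mathcal T_0$ and by Theorem 5.1 elsewhere.

For the second assertion, put $u=\sqrt{\ln T}$. Each task in question fails with probability at most $e^{-u^3}$. By the union bound, some such task fails with probability at most

$$
Te^{-u^3}=e^{u^2-u^3/2}\,e^{-u^3/2}\le\varepsilon_T.\tag{3}
$$

The last step holds because $u^2-\tfrac12u^3=\tfrac{16}{27}-\tfrac12(u-\tfrac43)^2(u+\tfrac23)\le\tfrac{16}{27}<\ln2$. ∎

### 6.1 Proof when ESTIMATOR has an error guarantee

**Proof of Theorem 5.4.** By Corollary 5.3, it suffices to show that at most $\alpha T$ tasks lie in $\mathcal T_0$ or have gap below $\delta$.

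In case (a), averaging over $b$ gives $\beta_i\le\xi$. Every task in $\mathcal T_0$ therefore has $\delta_i\le2\xi=\delta$, and the claim follows from the definition of $\alpha$.

In case (b), no gap is below $\delta$. Since the square of a mean is at most the mean of the squares,

$$
\frac{\delta^2}4|\mathcal T_0|\le\sum_i\beta_i^2\le\frac1{p^2W}\sum_{i,j}\mathbb E(\hat G_{ij}-G_{ij})^2\le T\zeta .
$$

Together with $|\mathcal T_0|\le T$, this gives $|\mathcal T_0|\le\alpha T$. ∎

### 6.2 Proof when ESTIMATOR is the identity

**Proof of Theorem 5.5.** The variables $X_j=a_iM_{ij}$, $j\in[W]$, are independent and lie in $[-1,1]$. They satisfy $\sum_j\mathbb E|X_j|=pW$ and $\sum_j\mathbb EX_j=pW\delta_i$. Apply Lemma 5.2 with $s=pW$ and let $\lambda$ increase to $\delta_i$. The second assertion follows from the union bound and (3). ∎

## 7 DISCUSSION

The proof works because a relative margin $\lambda$ leaves negative mass at most $(1-\lambda)s/2$, and this factor $1-\lambda$ cancels the denominator in (2). Measuring the summands by $\mathbb E|X_b|$ also handles sparse sampling at no cost. Applied directly in Theorem 5.5, Hoeffding's inequality would put $p^2$ in the exponent where we obtain $p$.

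**Normalization cannot be dropped.** Take the identity subroutine with $L=1$, $F\equiv1$, $W=32$ and $p=1/32$. Then $\delta_i=1$ and $\mathcal T_0$ is empty. A task receives no response with probability $(31/32)^{32}>1/3$. Even if ties are broken by a fair coin, its error probability exceeds $1/6$, whereas the bound of [9, Theorem 5.1] would be $2e^{-4}<0.04$.

**Particular subroutines.** Theorems 5.1 and 5.4 treat ESTIMATOR as a black box, as their counterparts in [9] do. We have not reproved the error guarantees of [3, 13]. Theorem 5.5 attains the resulting budgets with a different subroutine.

This also avoids a difficulty. A Lipschitz condition on $F$ need not pass to $G$, whose rows carry the arbitrary signs $a_i$. Suppose that $p=1$, $F\equiv1$, and exactly one task has answer $+1$. The row-averaging form of neighborhood smoothing replaces that task's row by an average of other rows, all of whose entries are $-1$, so it always answers that task wrongly. Theorem 5.5 holds for every answer vector.
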